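# Exploration from Random Initialization: Regret Guarantees for Neural Reinforcement Learning in POMDPs without Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard regret analyses of policy mirror descent (PMD) with a neural critic, including that of Huang et al. (2026) for POMDPs, assume that every iterate already covers the optimal policy. Under function approximation, methods with worst-case guarantees remove this assumption by adding bonuses, ensembles or perturbed updates. We show that the random initialization of the critic can replace these devices. Our critic is one ReLU network of any fixed depth, trained by stochastic gradient descent on on-policy temporal-difference targets. It is reset at each target update, its output is clipped, and the rewards are shifted and scaled. We prove three results. i) Under Bellman closure, the critic is optimistic in expectation at every state–action pair, visited or not. ii) With no coverage assumption, PMD with this critic has regret $\widetilde O(N^{2/3})$ over $N$ episodes when the effective dimension is bounded, up to the filter-stability error. In linear MDPs this gives sample complexity $\widetilde O(\epsilon^{-3})$. The best previous rate we know for a purely on-policy method is $\widetilde O(\epsilon^{-4})$, and it requires explicit exploration. iii) For frame-stacked inputs closure holds automatically, so the regret is sublinear in every filter-stable POMDP.

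## 1 Introduction

A common way to control a partially observable Markov decision process (POMDP) is to feed the last $\ell$ actions and observations to a neural actor–critic. If the Bayes filter forgets its past at rate $(1-\rho)^\ell$, these windows, called *superstates*, are almost Markov (Kara and Yüksel, 2023; Anjarlekar et al., 2025). Huang et al. (2026) analyzed this method with a deep temporal-difference (TD) critic and a PMD actor, and obtained regret $\widetilde O(N^{5/6})$.

The existing theory does not explain how such a learner finds the good states.

1. Analyses of ordinary actor–critic methods assume a bounded *concentrability coefficient*: each iterate must already visit what the optimal policy visits (Liu et al., 2019; Agarwal et al., 2021; Cayci et al., 2024; Huang et al., 2026). In a combination lock, this coefficient is exponential in the horizon at the first iterate.
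2. Methods that provably explore with function approximation estimate their uncertainty or perturb their updates (Agarwal et al., 2020; Liu et al., 2023; Lin et al., 2026).

One detail of the algorithm of Huang et al. suggests another route. It draws an independent random critic at every iteration. Their analysis treats this randomness as an error. However, training erases the initial function only where the data determine the answer, so what survives marks the places the learner does not know.

> **(Q)** Can the random initialization of a single neural critic make on-policy actor–critic explore efficiently?

There are two difficulties.

- **The surviving noise has mean zero.** PMD sums many critics, so the noise cancels. Analyses of randomized value functions use optimism with constant probability, which suits a greedy actor but not one that averages.
- **Generalization destroys optimistic initial values.** In a table, an unvisited entry keeps its initial value. In a network it moves with the visited entries, in either direction (Rashid et al., 2020).

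We answer (Q) positively. A large symmetric error, once clipped to $[-M,M]$, has mean near zero whatever the network has extrapolated. If the rewards are negative, zero is an optimistic value. Our results make this argument valid through bootstrapping.

- **Implicit optimism (Theorem 1).** The expected Bellman residual of the critic is almost nonnegative everywhere, and small on average under the current policy. The proof couples the critic to a reward-free process with a symmetric law.
- **Regret without concentrability (Theorem 2, Corollary 1).** The unchanged PMD actor has regret $\widetilde O(N^{4/5})$ with expected-SARSA targets and $\widetilde O(N^{2/3})$ with soft targets. One change of measure over the whole run removes the extrapolation bias of all the critics at once.
- **All filter-stable POMDPs (Corollary 2).** With the usual one-hot encoding of the window, filter stability is the only assumption needed.

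## 2 Related Work

**1) Finite-memory learning.** We take the filter-stability assumption, restart sampling and the actor from Huang et al. (2026). We remove their concentrability assumption and measure regret by true POMDP values, where they use surrogate values. For a fixed window, we improve the rate from $N^{5/6}$ to $N^{2/3}$ and the truncation error from $(1-\rho)^{\ell/2}$ to $(1-\rho)^\ell$. In exchange, our bound depends on a closure norm and an effective dimension, while theirs needs only that each $Q^{\pi_t}$ be representable. Our critic also uses a target network.

**2) Exploration in policy optimization.** In $p$-dimensional episodic linear MDPs, Optimistic NPG (Liu et al., 2023) needs $\widetilde O(p^2/\epsilon^4)$ episodes when purely on-policy, and $\widetilde O(p^2/\epsilon^3)$ when it reuses data across policies. We follow its split of the regret into optimism and on-policy consistency. Lin et al. (2026) match the on-policy exponent with a Langevin critic. Methods that keep past data and compute bonuses reach $\epsilon^{-2}$ (Cassel and Rosenberg, 2024; Moulin et al., 2025). These last two shrink uncertain values toward a default, in the spirit of R-max (Brafman and Tennenholtz, 2002). Our critic does so on average without computing any uncertainty. Hu et al. (2021) and Ju and Lan (2025) obtain implicit or automatic exploration under mixing-type assumptions.

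**3) Randomized value functions and resets.** The residual of a fitted random network is a known uncertainty signal (Osband et al., 2018; Burda et al., 2019; Ciosek et al., 2020). Regret bounds for randomized value iteration use noise calibrated to the data, sometimes with clipping or a maximum over several samples (Russo, 2019; Zanette et al., 2020; Ishfaq et al., 2021; Xiong et al., 2022). Neural fitted iteration (Riedmiller, 2005), network resets (Nikishin et al., 2022) and reward shifting (Sun et al., 2022) are established in practice. To our knowledge, no earlier result shows that these ingredients suffice for efficient exploration.

## 3 Problem Statement and Preliminaries

**1) POMDP model.** The latent state, observation and action sets $\mathcal S,\mathcal O,\mathcal A$ are finite, with $|\mathcal A|\ge2$. Rewards $r(s,a)$ lie in $[0,1]$, and the discount is $\gamma\in(0,1)$. Put
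$$L=\frac1{1-\gamma},\qquad M=4L,\qquad \operatorname{clip}(z)=\max\{-M,\min\{z,M\}\}.$$
A history $H$ is an action–observation sequence that has positive probability under the uniform policy. Its belief state is $b_H$. We write $V^\pi$ for the value of $\pi$ at the empty history, and $V^*$ for the optimum over all history-dependent policies.

An *episode* starts from the empty history and ends after each transition with probability $1-\gamma$. It has mean length $L$ and expected total reward $V^\pi$. Its last history–action pair has law $\nu^\pi$, the normalized discounted occupancy of $\pi$.

**2) Superstates.** A superstate $B=\mathcal G(H)$ is a finite summary of the history whose next value is determined by $B$, the action and the observation. The main example is the window of the last $\ell$ action–observation pairs. Another is the current state of an MDP with a fixed initial state. Let $\mathsf B$ be the range of $\mathcal G$, let $\mathcal X=\mathsf B\times\mathcal A$, and let $\mu^\pi$ be the image of $\nu^\pi$ on $\mathcal X$. We view functions of superstates as functions of histories.

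The learner subtracts $3$ from every reward, which changes no difference of values. Let $Q^\pi(H,a)$ be the action value for the shifted rewards, so that $|Q^\pi|\le M$. With $H'$ denoting the next history, define for $U:\mathsf B\to\mathbb R$
$$\mathsf Pf(H,a)=\mathbb E[f(H')\mid H,a],\qquad \mathcal TU(H,a)=\mathbb E[r\mid H,a]-3+\gamma\mathsf PU(H,a).$$
For a superstate policy $\pi$ with full support, $\widetilde{\mathsf P}U(x)$ and $\widetilde{\mathcal T}_\pi U(x)$ denote the conditional means of $\mathsf PU$ and $\mathcal TU$ under $\nu^\pi$ given $(B,a)=x$. For $g:\mathcal X\to\mathbb R$, put
$$\pi g(B)=\sum_a\pi(a\mid B)g(B,a),\qquad v^\pi(g)=\mathbb E_{B\sim\mu^\pi}\operatorname{Var}_{a\sim\pi(\cdot\mid B)}g(B,a).$$

**3) Neural function approximation.** Each $x\in\mathcal X$ is encoded by a unit vector $\psi(x)\in\mathbb R^p$. The network of depth $d$ and width $m$ is
$$h^{(0)}=\psi(x),\qquad h^{(l)}=\sqrt{2/m}\,\mathrm{ReLU}(W^{(l)}h^{(l-1)}),\qquad F(x;w)=c^\top h^{(d)}.$$
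All entries of $w=(c,W)$ are initialized independently from $\mathcal N(0,1)$, and all are trained. Gradients use $\mathrm{ReLU}'(0)=0$. We also allow $d=0$, a linear critic, and then require only $\|\psi\|\le1$. Throughout, $C$ denotes constants that depend only on $d$.

The covariance kernel of the initial function at infinite width is
$$\mathsf k(x,x')=\hat k^{\circ d}(\langle\psi(x),\psi(x')\rangle),\qquad \hat k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Let $\|\cdot\|_{\mathsf k}$ be its reproducing-kernel norm. Let $\sigma_i(\mu)$ be the eigenvalues of $\mathbb E_{x\sim\mu}[\nabla_wF\,\nabla_wF^\top]$ at initialization, and define
$$\Gamma(\lambda)=\sup_{\mu\in\Delta(\mathcal X)}\mathbb E_w\sum_i\min\{\sigma_i(\mu),\lambda\}.$$
Thus $\Gamma(\lambda)/\lambda$ is an effective dimension. It is always at most $|\mathcal X|$, and it is at most $p$ when $d=0$.

## 4 Theory and Algorithm Design for Exploration via Random Initialization

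### 4.1 Assumptions

**Assumption 1 (Filter Stability).** If $\mathcal G(H)=\mathcal G(H')$, then $\|b_H-b_{H'}\|_{\rm TV}\le\zeta$.

With $\zeta=(1-\rho)^\ell$, this is the condition of Huang et al. An MDP has $\zeta=0$.

**Assumption 2 (Bellman Closure).** There are $R\ge1$ and $\varepsilon_{\rm app}\ge0$ with the following property. For every full-support $\pi$ and every $U:\mathsf B\to[-M,M]$, some $f$ with $\|f\|_{\mathsf k}\le RM$ satisfies $\|f-\widetilde{\mathcal T}_\pi U\|_\infty\le\varepsilon_{\rm app}$.

This is the usual condition for exploration with linear, kernel or wide neural models (Jin et al., 2020; Yang et al., 2020). It does not require any policy to cover any other.

### 4.2 Algorithm Design

**1) Policy evaluation.** For $\tau>0$, define the soft value
$$U[g](B)=\frac1\tau\log\sum_a\pi(a\mid B)e^{\tau g(B,a)},$$
and for $\tau=0$ let $U[g]=\pi g$. The case $\tau=0$ is expected SARSA. The case $\tau>0$ is the backup of dynamic policy programming (Azar et al., 2012; see also Moulin and Neu, 2023).

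> **Algorithm 1 (Policy Evaluation).** Given $\pi$, set $\widehat Q^{(0)}=0$. For stages $j=1,\dots,J$:
>
> 1. Draw a fresh initialization $w_0$.
> 2. For $k=1,\dots,K$, play one episode with $\pi$, take its last transition $(x_k,r_k,B'_k)$, and set
> $$Y_k=r_k-3+\gamma\,U[\widehat Q^{(j-1)}](B'_k),$$
> $$w_k=w_{k-1}-\eta\big(F(x_k;w_{k-1})-Y_k/\beta\big)\nabla_wF(x_k;w_{k-1}).$$
> 3. Set $\widehat Q^{(j)}=\operatorname{clip}(\beta F(\cdot\,;\bar w))$, where $\bar w=\frac1K\sum_{k=0}^{K-1}w_k$.
>
> Output $\widehat Q=\widehat Q^{(J)}$.

**2) Policy update.**

> **Algorithm 2 (Policy Update).** Let $\pi_0$ be uniform. For $t=0,\dots,T-1$, run Algorithm 1 on $\pi_t$ to obtain $\widehat Q_t$, and set
> $$\pi_{t+1}(a\mid B)\propto\pi_t(a\mid B)e^{\kappa\widehat Q_t(B,a)}.$$

Each sample is used for one gradient step and then discarded. The run lasts $N=TJK$ episodes, and its regret is
$$\mathrm{Reg}_N=JK\sum_{t<T}\mathbb E[V^*-V^{\pi_t}].$$

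**3) Parameters.** Given $T$ and $K$, let $\delta=1/(3TK)$ and $\iota=\log(1/\delta)$. Take
$$J=\lceil M\iota\rceil,\qquad \eta=\frac1{4GM^2\iota},\qquad \beta=RM\sqrt{8\iota TJ},\qquad 0\le\tau\le\frac1{8M^2}.\tag{1}$$
Here $G\ge1$ is the constant of Lemma 4, and $G=1$ if $d=0$. For $d\ge1$, take a polynomial width satisfying
$$m\ge C\beta^6K^{14}\delta^{-6}\Lambda^7,\qquad \Lambda=\log(mM|\mathcal X|/\delta).\tag{2}$$

### 4.3 Finite-Time Optimism and Regret Analysis

**1) Neural critic.** Let $\mathbb P$ be the law of the algorithm. We compare it with a *recentered law* $\mathbb Q$, used only in the analysis.

At stage $j$, let $h=h^{(d)}$ be the last hidden layer at initialization. Let $\theta$ be the least-norm minimizer of
$$\big\|\theta^\top h-\widetilde{\mathcal T}_\pi U[\widehat Q^{(j-1)}]\big\|_\infty\quad\text{subject to}\quad\|\theta\|\le RM.$$
Under $\mathbb Q$, the output weights $c$ are drawn from $\mathcal N(\theta/\beta,I)$, and everything else is unchanged. Each network then starts, approximately, at its correct target plus symmetric noise. The shift is too small to detect.

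**Lemma 1 (Recentering).** Every function $Z\in[0,Z_{\max}]$ of the run of Algorithm 2 satisfies
$$\mathbb E_{\mathbb P}Z\le e\,\mathbb E_{\mathbb Q}Z+\delta Z_{\max}.$$
For one call of Algorithm 1, the two laws are within $1/(4\sqrt T)$ in total variation.

**Theorem 1 (Implicit Optimism).** Suppose Assumptions 1–2 and (1)–(2) hold. Run Algorithm 1 on any full-support policy $\pi$. Let $\Delta=\widehat Q-\mathcal TU[\widehat Q]$ be the Bellman residual in the true POMDP, and put
$$\varepsilon_{\rm fit}=4\beta^2\,\Gamma\!\Big(\frac1{\eta K}\Big),\qquad \varepsilon_{\rm bias}=CM\big(\zeta+\sqrt K\varepsilon_{\rm app}+\delta\big).$$
Under $\mathbb Q$:

- **(a) Optimism.** $\mathbb E\Delta(H,a)\ge-\varepsilon_{\rm bias}$ for every history $H$ and action $a$.
- **(b) Consistency.** $\mathbb E\,\mathbb E_{\nu^\pi}\Delta\le\varepsilon_{\rm fit}+\varepsilon_{\rm bias}$.
- **(c) Accuracy.** $\mathbb E\|\widehat Q-Q^\pi\|_{\nu^\pi}^2\le\frac1{128}\mathbb E\,v^\pi(\widehat Q)+CM^2(\varepsilon_{\rm fit}+\varepsilon_{\rm bias}^2)$.

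Under $\mathbb P$, parts (a) and (b) hold with $\varepsilon_{\rm bias}+M/\sqrt T$ in place of $\varepsilon_{\rm bias}$.

Part (a) replaces concentrability. It holds however rarely $\pi$ reaches $(H,a)$, so it can be integrated against the occupancy of the optimal policy.

**2) Policy update.**

**Theorem 2 (Regret without Concentrability).** Suppose Assumptions 1–2 and (1)–(2) hold. Use either

- *soft targets:* $\tau=\kappa=1/(8M^2)$, and put $\varepsilon_{\rm PMD}=M^2\log|\mathcal A|/T$; or
- *SARSA targets:* $\tau=0$ and $\kappa=M^{-1}\sqrt{\log|\mathcal A|/T}$, and put $\varepsilon_{\rm PMD}=M\sqrt{\log|\mathcal A|/T}$.

Then the actual algorithm satisfies
$$\mathrm{Reg}_N\le CLN\Big(\underbrace{\varepsilon_{\rm PMD}}_{\text{optimization}}+\underbrace{\varepsilon_{\rm fit}}_{\text{exploration}}+\underbrace{M\zeta}_{\text{truncation}}+\underbrace{M\sqrt K\varepsilon_{\rm app}}_{\text{approximation}}\Big).$$

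**Corollary 1 (Rates).** Suppose also that $\varepsilon_{\rm app}=0$ and $\Gamma(\lambda)\le D\lambda$ for some $D\ge1$. For $\epsilon\in(0,1)$, soft targets achieve $\mathrm{Reg}_N/N\le\epsilon+CL^2\zeta$ with $N=\widetilde O(L^{13}R^2D\epsilon^{-3})$. Equivalently,
$$\mathrm{Reg}_N=\widetilde O\big(L^{13/3}(R^2D)^{1/3}N^{2/3}\big)+CL^2\zeta N.$$
SARSA targets need $N=\widetilde O(L^{15}R^2D\epsilon^{-5})$, which gives the rate $N^{4/5}$. For a $p$-dimensional linear MDP and $d=0$, one may take $R^2D=p^2$ and $\zeta=0$.

If only $\Gamma(\lambda)\le D\lambda^\alpha$ with $\alpha\in(0,1]$, soft targets give the rate $N^{2/(2+\alpha)}$. For $d=1$, this holds with $D=13$ and $\alpha=1/(p+1)$, whatever $|\mathcal X|$ is.

In the next statement, *frame stacking* means that $\psi(B,a)$ is the normalized concatenation of $\ell+1$ one-hot vectors. One encodes $a$. Each of the others encodes one action–observation pair of the window, or a blank.

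**Corollary 2 (Sublinear Regret from Filter Stability Alone).** Suppose Assumption 1 holds for every window length $\ell$ with $\zeta=(1-\rho)^\ell$, where $\rho\in(0,1)$. With frame stacking, any fixed depth $d\ge1$, soft targets and a suitable $\ell=O(\log N)$,
$$\mathrm{Reg}_N=\widetilde O\big(N^{1-1/(3+2\varkappa)}\big),\qquad \varkappa=\frac{\log(|\mathcal A||\mathcal O|)}{|\log(1-\rho)|}.$$
The hidden constants depend only on $\gamma,\rho,|\mathcal A|,|\mathcal O|$ and $d$.

## 5 An Illustrative Example

Shifting the rewards does not by itself give Theorem 1. Take one state and two actions $x_1,x_2$, with rewards $0$ and $1$. Use a linear critic with $\psi(x_1)=(\frac12,0)$ and $\psi(x_2)=(\frac12,\frac12)$, and suppose the data contain only $x_1$.

Training never changes the second weight $c_2$. Before clipping, the prediction at $x_2$ therefore equals the prediction at $x_1$ plus $\beta c_2/2$.

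With zero initialization, or without clipping, the two predictions have the same mean. Hence $\mathbb E\Delta(x_2)=\mathbb E\Delta(x_1)-1$ for every reward shift, and (a) and (b) cannot both hold with small errors.

With both ingredients and large $\beta$, the value at $x_2$ is $\pm M$ with nearly equal probabilities. Its mean is near zero, above every shifted action value.

## 6 Conclusion

Resets, clipping and an affine change of the rewards are enough for an on-policy neural actor–critic to explore efficiently. The reward scale $1/\beta$ sets the amount of exploration.

The result has several limits. The networks are very wide and stay in the kernel regime. The powers of the horizon are larger than those of bonus-based methods, and we do not reach their $\sqrt N$ rate, which uses past data. As in other implicit PMD methods, the actor stores one critic per iteration. We do not know whether the mechanism survives feature learning.

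# Appendix

## A Proof of the Recentering Lemma

The calculation is the one behind the Gaussian mechanism (Dwork and Roth, 2014). Abernethy et al. (2019) use related multiplicative comparisons to bound regret.

In each of the $TJ$ stages, reveal $W$, then $c$, then the episodes. The vector $\theta_i$ of stage $i$ is determined before $c_i$ is drawn. The two laws differ only in the conditional law of $c_i$, so
$$\log\frac{d\mathbb P}{d\mathbb Q}=-\sum_i\frac{\langle c_i,\theta_i\rangle}{\beta}+\sum_i\frac{\|\theta_i\|^2}{2\beta^2}.$$
Under $\mathbb P$, the first sum is a sub-Gaussian martingale with variance proxy $TJR^2M^2/\beta^2=1/(8\iota)$. The second sum is at most $1/2$. Therefore
$$\mathbb P\big(d\mathbb P/d\mathbb Q>e\big)\le e^{-\iota}=\delta.$$
Splitting $\mathbb E_{\mathbb P}Z$ on this event proves the first claim.

For one call, the Kullback–Leibler divergence is at most $JR^2M^2/(2\beta^2)\le1/(16T)$. Pinsker's inequality proves the second claim. ∎

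## B Proof of the Critic Guarantee

Fix $\pi$, and write $\mu=\mu^\pi$, $\nu=\nu^\pi$ and $\lambda=1/(\eta K)$.

### B.1 Preliminaries

**Lemma 2 (Backups).** Let $g,g'$ and $U$ take values in $[-M,M]$.

1. $|U[g]|\le M$ and $0\le U[g]-\pi g\le\tau\operatorname{Var}_\pi g\le1$.
2. $|U[g]-U[g']|\le e^{2\tau M}\pi|g-g'|$.
3. $|r-3+\gamma U|\le M-1$ and $|\mathcal TU-\widetilde{\mathcal T}_\pi U|\le2M\zeta$.
4. $\|\gamma\mathsf Pf\|_\nu\le\sqrt\gamma\|f\|_\nu$ for every bounded function $f$ of the history. Also, $1/(1-\sqrt\gamma)\le2L$.

*Proof.* Part 1 follows from Jensen's inequality and $e^z\le1+z+z^2$ for $z\le1$. Part 2 holds because $0\le\partial U[g](B)/\partial g(B,a)\le e^{2\tau M}\pi(a\mid B)$.

For part 3, note that $\gamma M=M-4$. For fixed $(B,a)$, the value $\mathcal TU(H,a)$ is the $b_H$-average of one fixed function of the latent state, with values in $[-M,M]$. By Assumption 1, it varies by at most $2M\zeta$ over histories with superstate $B$.

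For part 4, let $(H,a)\sim\nu$. The law of the next history is at most $1/\gamma$ times the history marginal of $\nu$. Now apply Jensen's inequality. ∎

The next lemma describes averaged SGD as a linear smoother. Its second bound is of the type proved by Bach and Moulines (2013).

**Lemma 3 (Averaged SGD).** Let $\|\varphi(x)\|^2\le G$ on $\mathcal X$, and let $\eta G\le1/2$. Draw $x_1,\dots,x_K$ independently from $\mu$, and put $\varphi_k=\varphi(x_k)$. For labels $t_k$, set
$$u_0=0,\qquad u_k=u_{k-1}+\eta(t_k-\langle\varphi_k,u_{k-1}\rangle)\varphi_k,\qquad \bar u=\frac1K\sum_{k<K}u_k.$$
Then $\langle\varphi(x),\bar u\rangle=\sum_k\alpha_k(x)t_k$. The weights do not depend on the labels, and they are unchanged by an orthogonal transformation of $\varphi$. Moreover:

1. $\sum_k\alpha_k(x)^2\le2\eta G$ for every $x$.
2. $\mathbb E\,\mathbb E_{x\sim\mu}\sum_k\alpha_k(x)^2\le2\eta\sum_i\min\{\sigma_i,\lambda\}$, where $\sigma_i$ are the eigenvalues of $\Sigma=\mathbb E_\mu\varphi\varphi^\top$.
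3. For every function $f$ and vector $u$,
$$\mathbb E\Big\|f-\sum_k\alpha_kf(x_k)\Big\|_\mu^2\le2\|f-\langle\varphi,u\rangle\|_\mu^2+2\lambda\|u\|^2.$$

*Proof.* Let $A_k=I-\eta\varphi_k\varphi_k^\top$, and define
$$z_K=0,\qquad z_{k-1}=A_kz_k+\varphi(x)/K,\qquad \alpha_k(x)=\eta\langle\varphi_k,z_k\rangle.$$
Backward induction gives
$$\frac1K\sum_{i=k}^{K-1}\langle\varphi(x),u_i\rangle=\langle z_k,u_k\rangle+\sum_{i>k}\alpha_i(x)t_i.$$
At $k=0$ this is the stated representation. The weights depend only on inner products of features.

We have $\|A_kz_k\|^2\le\|z_k\|^2-\alpha_k^2/\eta$ and $\|z_{k-1}\|^2\le\|A_kz_k\|^2+\frac2K\langle z_{k-1},\varphi(x)\rangle$. Summing over $k$ gives
$$\sum_k\alpha_k(x)^2\le\frac{2\eta}K\sum_{k<K}\langle z_k,\varphi(x)\rangle.$$
Since $\|z_k\|\le\|\varphi(x)\|$, part 1 follows.

By independence, $\mathbb Ez_k=\frac1K\sum_{i<K-k}(I-\eta\Sigma)^i\varphi(x)$. Hence $\mathbb E\,\mathbb E_{x\sim\mu}\langle z_k,\varphi(x)\rangle\le\sum_i\min\{\sigma_i,\lambda\}$, which proves part 2.

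For part 3, use the labels $t_k=f(x_k)$. Put $e_k=f-\langle\varphi,u_k\rangle$ and $e=f-\langle\varphi,u\rangle$. Expanding the square gives
$$\|u_k-u\|^2\le\|u_{k-1}-u\|^2+\eta\,e(x_k)^2-\tfrac\eta2e_{k-1}(x_k)^2.$$
Sum over $k$, take expectations, and apply Jensen's inequality to $\frac1K\sum_{k<K}e_k$. ∎

The following estimates are of a standard kind (Daniely et al., 2016; Allen-Zhu et al., 2019). We prove them in our normalization.

**Lemma 4 (Wide Networks).** Let $d\ge1$, $m\ge C\Lambda^2$ and $1\le\varrho\le\sqrt m$. Let $\tilde w$ be standard Gaussian, let $h$ be its last hidden layer, and put $\varphi(x)=\nabla F(x;\tilde w)$. There is $G=G(d)$ such that, with probability at least $1-\delta^2/M^2$, the following hold for all $x,x'\in\mathcal X$:

1. $\|\varphi(x)\|^2\le G$ and $|F(x;\tilde w)|\le C\sqrt\Lambda$.
2. $|\langle h(x),h(x')\rangle-\mathsf k(x,x')|\le C\sqrt{\Lambda/m}$.
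3. Put $\epsilon_m=C\sqrt\Lambda\,\varrho^{1/3}m^{-1/6}$. Whenever $\|w-\tilde w\|\le\varrho$,
$$\|\nabla F(x;w)-\varphi(x)\|\le\epsilon_m,\qquad |F(x;w)-F(x;\tilde w)-\langle\varphi(x),w-\tilde w\rangle|\le\epsilon_m\varrho.$$

*Proof.* We use $O(dm|\mathcal X|^2)$ events. Each fails with probability at most $e^{-C\Lambda}$, so a union bound suffices.

*Forward pass.* Condition on the previous layer, with values $h,h'$ at $x,x'$. The next inner product is an average of $m$ independent sub-exponential variables with mean
$$\|h\|\|h'\|\,\hat k\Big(\frac{\langle h,h'\rangle}{\|h\|\|h'\|}\Big).$$
The function $\hat k$ is 1-Lipschitz and $\hat k(1)=1$. Bernstein's inequality and induction give part 2, and also $\|h^{(l)}\|\in[1/2,2]$. Given $W$, the output is Gaussian, so $|F|\le C\sqrt\Lambda$.

*Backward pass.* Let $z^{(l)}=W^{(l)}h^{(l-1)}$ and $D^{(l)}=\operatorname{diag}(\mathbf 1\{z^{(l)}>0\})$. Put
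$$q^{(d)}=c,\qquad b^{(l)}=\sqrt{2/m}\,D^{(l)}q^{(l)},\qquad q^{(l)}=W^{(l+1)\top}b^{(l+1)}.$$
The gradient consists of $h^{(d)}$ and the matrices $b^{(l)}h^{(l-1)\top}$. We may assume $\|c\|\le3\sqrt m$ and $\|W^{(l)}\|_{\rm op}\le3\sqrt m$ for $l\ge2$. Then $\|b^{(l)}\|\le C$, which completes part 1.

We next show that $\|q^{(l)}\|_\infty\le C\sqrt\Lambda$. For $l=d$ this is a Gaussian tail bound. For $l<d$, let $\Pi$ project orthogonally to $h^{(l)}$. Homogeneity gives $\langle z^{(l+1)},b^{(l+1)}\rangle=F$, so
$$q^{(l)}=\frac{F\,h^{(l)}}{\|h^{(l)}\|^2}+(W^{(l+1)}\Pi)^\top b^{(l+1)}.$$
The first term has norm at most $2|F|$. Condition on $z^{(l+1)}$ and all other layers, which determine $b^{(l+1)}$. The coordinates of the second term are then centered Gaussians with variance at most $\|b^{(l+1)}\|^2$. This proves the bound.

*Perturbation.* Let $t=(\varrho^2/m)^{1/3}$. By a Chernoff bound, at most $4mt$ coordinates of each $z^{(l)}$ lie in $[-t,t]$. Use primes for values at $w$. Forward induction gives
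$$\|z'^{(l)}-z^{(l)}\|\le C\varrho,\qquad \|h'^{(l)}-h^{(l)}\|\le C\varrho/\sqrt m.$$
So at most $4mt+C\varrho^2/t^2\le Cmt$ gates change in each layer. It follows that
$$\|b'^{(l)}-b^{(l)}\|\le C\sqrt{\Lambda t}+C\varrho/\sqrt m+C\|b'^{(l+1)}-b^{(l+1)}\|,$$
where the last term is absent for $l=d$. Since $\varrho/\sqrt m\le\sqrt t$, the gradient bound follows. Integrating it along the segment from $\tilde w$ to $w$ gives the bound on values. ∎

### B.2 Proof of Theorem 1

We work under $\mathbb Q$ until the last paragraph. For a random function $g$ on $\mathcal X$, put $\|g\|_\star=\max_x(\mathbb Eg(x)^2)^{1/2}$.

**Step 1. An idealized stage.** In a given stage, write $c=\tilde c+\theta/\beta$ and $\tilde w=(\tilde c,W)$. Then $\tilde w$ is standard Gaussian, and it is independent of the stage's transitions and of all earlier stages.

Let $F_0=F(\cdot\,;\tilde w)$ and $\varphi=\nabla F(\cdot\,;\tilde w)$. If $\max_x\|\varphi(x)\|^2>G$, replace both by zero. Let $\alpha_k$ be the weights of Lemma 3.

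For $g:\mathcal X\to[-M,M]$, put $y=\widetilde{\mathcal T}_\pi U[g]$ and $Y_k=r_k-3+\gamma U[g](B_k')$. Define
$$n=\sum_k\alpha_k\,(Y_k-y(x_k)),\qquad \xi=\beta\Big(F_0-\sum_k\alpha_kF_0(x_k)\Big),\qquad \Psi(g)=\operatorname{clip}(y+n+\xi).$$
Here $n$ is sampling noise, and $\xi$ is what remains of the initialization. The maps $\Psi_j$ of different stages are independent and identically distributed. We need three properties, valid whenever $g$ is independent of the stage.

*The function $\xi$ is symmetric and does not depend on $g$.* Replacing $\tilde c$ by $-\tilde c$ negates $F_0$ and the $W$-block of $\varphi$. It therefore preserves the weights $\alpha_k$ and negates $\xi$.

*The noise $n$ is centered and small.* Given $g$, $\tilde w$ and $x_1,\dots,x_K$, the labels $Y_k\in[-M,M]$ are independent with means $y(x_k)$. By Lemma 3 and (1),
$$\sum_k\alpha_k(x)^2\le\frac1{2M^2\iota}.\tag{3}$$
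Hoeffding's inequality then gives
$$\mathbb En(x)=0,\qquad \mathbb E(n(x)-1)_+\le\int_1^\infty e^{-\iota t^2}dt\le\delta.\tag{4}$$

*Both are small on-policy.* Apply Lemma 3(3) with $f=F_0$ and $u=(\Pi\tilde c,0)$. Here $\Pi$ projects onto the eigenvectors of $\mathbb E_\mu hh^\top$ whose eigenvalues $s_i$ exceed $\lambda$. Averaging over $\tilde w$ gives
$$\mathbb E\|\xi\|_\mu^2\le2\beta^2\,\mathbb E\sum_i\min\{s_i,\lambda\}\le2\beta^2\Gamma(\lambda).$$
The last step is eigenvalue interlacing, since $h$ is a block of the gradient. Lemma 3(2) gives $\mathbb E\|n\|_\mu^2\le2\eta M^2\Gamma(\lambda)$. The cross term vanishes, so
$$\mathbb E\|n+\xi\|_\mu^2\le\varepsilon_{\rm fit}.\tag{5}$$

**Step 2. The network follows the idealized stage.** We claim that
$$\big\|\widehat Q^{(j)}-\Psi_j(\widehat Q^{(j-1)})\big\|_\star\le C(\delta+\sqrt K\varepsilon_{\rm app}).\tag{6}$$
Apply Lemma 4 with $\varrho=CK\sqrt\Lambda$. Its failure event contributes at most $2\delta$ to (6), so we work on its good event.

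Let $w_k^\circ$ be SGD from $w_0$ on the linear model $F^\circ(x;w)=F_0(x)+\langle\varphi(x),w-\tilde w\rangle$. We have $\|w_0-\tilde w\|\le1$, $|Y_k|\le\beta$ and $\|A_k\|_{\rm op}\le1$. Hence $\|w_k^\circ-\tilde w\|\le\varrho/2$ for all $k$.

Within distance $\varrho$ of $\tilde w$, a true step and a linear step from the same point differ by at most $C\epsilon_m\varrho$. The linear step is nonexpansive. By induction and (2), $\|w_k-w_k^\circ\|\le Ck\epsilon_m\varrho\le\varrho/2$. Using (2) again,
$$\beta|F(x;\bar w)-F^\circ(x;\bar w^\circ)|\le C\beta K\epsilon_m\varrho\le\delta.$$

Let $y=\widetilde{\mathcal T}_\pi U[\widehat Q^{(j-1)}]$ and $e=\theta^\top h-y$. The initial function is $\beta F^\circ(\cdot\,;w_0)=\beta F_0+y+e$. Lemma 3 therefore gives
$$\beta F^\circ(\cdot\,;\bar w^\circ)=y+n+\xi+e-\sum_k\alpha_ke(x_k).$$
By (3), the last two terms total at most $2\sqrt K\|e\|_\infty$.

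It remains to bound $e$. Let $f$ be the approximation to $y$ from Assumption 2, and let $\mathsf k_m$ be the Gram matrix of $h$. For $u\in\mathbb R^{\mathcal X}$ we have $u^\top f\le RM\sqrt{u^\top\mathsf ku}$. By the minimax theorem,
$$\min_{\|\theta\|\le RM}\|f-\theta^\top h\|_\infty=\max_{\|u\|_1\le1}\Big(u^\top f-RM\sqrt{u^\top\mathsf k_mu}\Big)\le RM\max_{x,x'}|\mathsf k-\mathsf k_m|^{1/2}.$$
Thus $\|e\|_\infty\le\varepsilon_{\rm app}+CRM(\Lambda/m)^{1/4}$, and (6) follows from (2). For $d=0$ the same argument applies with $F=F^\circ$ and $\mathsf k_m=\mathsf k$, and no failure event.

**Step 3. Contraction and stationarity.** Let the pair $(g,g')$ be independent of $\Psi$, and put $u=U[g]-U[g']$. The term $\xi$ cancels, so the arguments of the two clips differ by
$$\gamma\Big(\widetilde{\mathsf P}u(x)+\sum_k\alpha_k(x)\big(u(B'_k)-\widetilde{\mathsf P}u(x_k)\big)\Big).$$
The summands are conditionally independent and centered, and $u$ is independent of the stage. By (3), the second moment is at most $\gamma^2(1+\frac1{2M^2})\max_B\mathbb Eu(B)^2$. Lemma 2(2) and $\gamma\le e^{-4/M}$ now give
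$$\|\Psi(g)-\Psi(g')\|_\star\le e^{-1/M}\|g-g'\|_\star.\tag{7}$$

Extend the stages to an i.i.d. sequence indexed by $j\in\mathbb Z$. We use backward iteration, as in Diaconis and Freedman (1999). By (7), the functions $\Psi_j\circ\cdots\circ\Psi_{j-i}(0)$ converge in $\|\cdot\|_\star$ as $i\to\infty$. The limits $g_j$ form a stationary sequence. Each depends only on stages up to $j$, and $g_j=\Psi_j(g_{j-1})$.

Combining (6), (7) and $e^{-J/M}\le\delta$ gives
$$\|\widehat Q-g_J\|_\star\le CM(\delta+\sqrt K\varepsilon_{\rm app}).\tag{8}$$

**Step 4. Optimism by symmetric domination.** Write $g_j=\operatorname{clip}(z_j)$, where $z_j=y_j+n_j+\xi_j$ and $y_j=\widetilde{\mathcal T}_\pi U[g_{j-1}]$. Define
$$\omega(z)=\operatorname{clip}(z)-z.$$
This function is odd, nonincreasing and 1-Lipschitz. Since $n_j$ and $\xi_j$ are centered, stationarity gives
$$\mathbb E\big[g_j-\widetilde{\mathcal T}_\pi U[g_j]\big]=\mathbb E[g_j-y_j]=\mathbb E\,\omega(z_j).\tag{9}$$

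The target $y_j$ contains earlier noise and may be positive, so conditioning on the past does not determine the sign of (9). We compare instead with the reward-free process driven by the same initialization noise:
$$z_j^0=\gamma\widetilde{\mathsf P}\pi\operatorname{clip}(z_{j-1}^0)+\xi_j.$$
This recursion is a $\gamma$-contraction in the sup norm, so backward iteration from zero defines it for all $j$. It is an odd function of the sequence $(\xi_i)$. By Step 1, each $z_j^0(x)$ has a symmetric law, and hence $\mathbb E\omega(z_j^0)=0$.

The shifted rewards are at most $-2$, and $U[g]\le\pi g+1$. Therefore
$$z_j-z_j^0\le n_j-1+\gamma\widetilde{\mathsf P}\pi\big(\operatorname{clip}(z_{j-1})-\operatorname{clip}(z^0_{j-1})\big).$$
Let $s=\max_x\mathbb E(z_j(x)-z_j^0(x))_+$, which is finite and does not depend on $j$. The clip is nondecreasing and 1-Lipschitz, so (4) gives $s\le\delta+\gamma s$. Hence $s\le L\delta$, and at every $x\in\mathcal X$,
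$$\mathbb E\omega(z_j)\ge\mathbb E\omega(z_j^0)-\mathbb E(z_j-z_j^0)_+\ge-L\delta.\tag{10}$$

**Step 5. On-policy bounds.** By Lemma 2(3), $|y_j|\le M-1$. Thus
$$|\omega(z_j)|\le(|n_j+\xi_j|-1)_+\le(n_j+\xi_j)^2,$$
and (5) gives
$$\mathbb E\,\mathbb E_\mu\omega(z_j)\le\varepsilon_{\rm fit}.\tag{11}$$

Next write $\|f\|=(\mathbb E\|f\|_\nu^2)^{1/2}$, and decompose
$$g_j-Q^\pi=(g_j-y_j)+(y_j-\mathcal TU[g_{j-1}])+\gamma\mathsf P(U[g_{j-1}]-\pi g_{j-1})+\gamma\mathsf P\pi(g_{j-1}-Q^\pi).$$
Since $|g_j-y_j|\le|n_j+\xi_j|$, the first term has norm at most $\sqrt{\varepsilon_{\rm fit}}$. By Lemma 2 and stationarity, the other three have norms at most $2M\zeta$, $\tau M\sqrt{\mathbb Ev^\pi(g_j)}$ and $\sqrt\gamma\|g_j-Q^\pi\|$, respectively. As $2L\tau M\le1/16$,
$$\|g_j-Q^\pi\|\le2L(\sqrt{\varepsilon_{\rm fit}}+2M\zeta)+\tfrac1{16}\sqrt{\mathbb Ev^\pi(g_j)}.\tag{12}$$

**Step 6. Combine the bounds.** By (8) and Lemma 2(2–3), $\mathbb E\Delta(H,a)$ differs from the left side of (9) by at most $CM(\zeta+\delta+\sqrt K\varepsilon_{\rm app})$. So (10) proves (a), and (11) proves (b).

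The map $g\mapsto\sqrt{\mathbb Ev^\pi(g)}$ is a seminorm bounded by $\|g\|_\star$. Hence (8) and (12) give
$$\|\widehat Q-Q^\pi\|\le\tfrac1{16}\sqrt{\mathbb Ev^\pi(\widehat Q)}+CM(\sqrt{\varepsilon_{\rm fit}}+\varepsilon_{\rm bias}).$$
Squaring proves (c).

Finally, $|\Delta|\le2M$. By Lemma 1, its expectations under $\mathbb P$ and $\mathbb Q$ differ by at most $M/\sqrt T$. ∎

## C Proof of the Policy Update Guarantee

### C.1 Preliminaries

**Lemma 5 (Ascent).** Let $\pi$ have full support, let $|g|\le M$, and let $\kappa=1/(8M^2)$. Then the policy $\pi^+\propto\pi e^{\kappa g}$ satisfies
$$V^{\pi^+}-V^\pi\ge L\kappa\Big(\tfrac1{16}v^\pi(g)-2\|g-Q^\pi\|^2_{\nu^\pi}\Big).$$

*Proof.* All norms and inner products are in $L^2(\nu^\pi)$. Let $u=\pi^+/\pi-1$. Then $\pi u=0$ and $1+u\in[1/2,2]$. Also, $\log(1+u)-\kappa g$ depends only on $B$. Hence
$$\kappa\langle u,g\rangle=\langle u,\log(1+u)\rangle\ge\tfrac12\|u\|^2,\qquad \kappa^2v^\pi(g)\le\|\log(1+u)\|^2\le4\|u\|^2.$$
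The Bellman equations give
$$Q^{\pi^+}-Q^\pi=\gamma\mathsf P\pi\big(uQ^{\pi^+}+Q^{\pi^+}-Q^\pi\big).$$
By Lemma 2(4), $\|Q^{\pi^+}-Q^\pi\|\le2LM\|u\|\le\|u\|/(8\kappa)$. The performance difference lemma (Kakade and Langford, 2002) and Young's inequality now give
$$\frac{V^{\pi^+}-V^\pi}L=\langle u,Q^{\pi^+}\rangle\ge\frac{3\|u\|^2}{8\kappa}-\|u\|\,\|g-Q^\pi\|\ge\frac{\|u\|^2}{4\kappa}-2\kappa\|g-Q^\pi\|^2.$$
Substituting $\|u\|^2\ge\kappa^2v^\pi(g)/4$ finishes the proof. ∎

### C.2 Proof of Theorem 2

We may assume $\varepsilon_{\rm bias}\le1$, since every value gap is at most $L$. Steps 1–3 are under $\mathbb Q$. Write $U_t=U[\widehat Q_t]$, $\Delta_t=\widehat Q_t-\mathcal TU_t$ and $\nu_t=\nu^{\pi_t}$. Let $\nu^*$ be the occupancy of an optimal history-dependent policy.

**Step 1. Regret decomposition.** Let $B_0$ be the initial superstate. For any policy $\pi'$, telescoping along the trajectory gives
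$$V^{\pi'}-3L-U_t(B_0)=L\,\mathbb E_{\nu^{\pi'}}[\mathcal TU_t-U_t].$$
Subtracting two such identities,
$$\frac{V^*-V^{\pi_t}}L=\underbrace{\mathbb E_{\nu^*}[\widehat Q_t-U_t]}_{\mathrm I_t}+\underbrace{\mathbb E_{\nu_t}[U_t-\widehat Q_t]}_{\mathrm{II}_t}+\underbrace{\mathbb E_{\nu_t}\Delta_t-\mathbb E_{\nu^*}\Delta_t}_{\mathrm{III}_t}.$$
Apply Theorem 1(a–b) conditionally on $\pi_t$. This gives $\mathbb E\,\mathrm{III}_t\le\varepsilon_{\rm fit}+2\varepsilon_{\rm bias}$.

**Step 2. SARSA targets.** Here $\mathrm{II}_t=0$. By Hoeffding's lemma,
$$\widehat Q_t-U_t\le\frac1\kappa\log\frac{\pi_{t+1}}{\pi_t}+\frac{\kappa M^2}2.$$
The logarithms telescope, and $\pi_T/\pi_0\le|\mathcal A|$. So $\sum_t\mathrm I_t\le2T\varepsilon_{\rm PMD}$.

**Step 3. Soft targets.** Now $\widehat Q_t-U_t=\kappa^{-1}\log(\pi_{t+1}/\pi_t)$ exactly, so $\sum_t\mathrm I_t\le8T\varepsilon_{\rm PMD}$.

Put $v_t=v^{\pi_t}(\widehat Q_t)$. Lemma 2(1) gives $\mathrm{II}_t\le\kappa v_t$. Lemma 5 and Theorem 1(c) give
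$$\frac{\mathbb E[V^{\pi_{t+1}}-V^{\pi_t}]}L\ge\frac\kappa{32}\mathbb Ev_t-C(\varepsilon_{\rm fit}+\varepsilon_{\rm bias}).$$
The left sides sum to at most $1$. Hence
$$\sum_t\mathbb E\,\mathrm{II}_t\le32+CT(\varepsilon_{\rm fit}+\varepsilon_{\rm bias}).$$

**Step 4. Return to the actual algorithm.** Let $Z=\frac1T\sum_t(V^*-V^{\pi_t})$. In both cases we have shown that
$$\mathbb E_{\mathbb Q}Z\le CL(\varepsilon_{\rm PMD}+\varepsilon_{\rm fit}+\varepsilon_{\rm bias}).$$
The values in $Z$ are true POMDP values, so $0\le Z\le L$. Lemma 1 gives
$$\mathrm{Reg}_N/N=\mathbb E_{\mathbb P}Z\le e\,\mathbb E_{\mathbb Q}Z+\delta L.$$
Since $M\delta\le C\varepsilon_{\rm PMD}$, the theorem follows. ∎

### C.3 Proof of Corollary 1

By (1), $\beta^2=\widetilde O(L^3R^2T)$ and $1/\eta=\widetilde O(L^2)$. Thus $\varepsilon_{\rm fit}=\widetilde O(L^5R^2DT/K)$.

- For soft targets, take $T=\widetilde\Theta(L^3/\epsilon)$ and $K=\widetilde\Theta(L^9R^2D/\epsilon^2)$.
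- For SARSA targets, take $T=\widetilde\Theta(L^4/\epsilon^2)$ and $K=\widetilde\Theta(L^{10}R^2D/\epsilon^3)$.

The stated bounds follow from Theorem 2, since $N=TJK$ and $J=\widetilde O(L)$.

In a linear MDP with the usual normalization, $r$ and $\mathsf PU$ are linear in $\psi$. Their coefficient vectors have norms at most $\sqrt p$ and $\sqrt p\|U\|_\infty$. So $\mathcal TU=r+\mathsf P(\gamma U-3)$ has norm at most $\sqrt p\,M$. This gives $R=\sqrt p$ and $D=p$.

For general $\alpha$, take $K=\widetilde\Theta(T^{2/\alpha})$ with $L,R,D$ fixed. Then $\varepsilon_{\rm fit}=\widetilde O(1/T)$, and the rate is $\widetilde O(N/T)=\widetilde O(N^{2/(2+\alpha)})$.

Finally, let $d=1$, and consider two unit inputs at distance at most $t\le1$. Each gate differs on them with probability at most $t/2$. Hence the expected squared distance between their gradients is at most $3t^2+t\le4t$. The sphere has a $t$-net with at most $(3/t)^p$ points. Projecting on the span of their gradients gives
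$$\Gamma(\lambda)\le(3/t)^p\lambda+4t.$$
Taking $t=3\lambda^{1/(p+1)}$ gives $\Gamma(\lambda)\le13\lambda^{1/(p+1)}$. If this $t$ exceeds $1$, the same bound follows from $\Gamma(\lambda)\le\max_x\mathbb E\|\nabla F(x;w)\|^2=2$. ∎

### C.4 Proof of Corollary 2

Let $n=\ell+1$. The Gram matrix of the encoding is $\Omega=\frac1n\sum_{i=1}^nE_i$, where $E_i(x,x')$ indicates that $x$ and $x'$ agree in slot $i$. Every entrywise product of the $E_i$ is positive semidefinite, and the product of all of them is $I$.

The entrywise power $\Omega^{\odot j}$ is the mean of such a product over $j$ independent uniform slots. If $j\ge n\log(2n)$, these include every slot with probability at least $1/2$. Then $\Omega^{\odot j}\succeq I/2$.

We have $\hat k(0)=1/\pi$, $\hat k'(0)=1/2$ and $\hat k''(t)=1/(\pi\sqrt{1-t^2})$. So the Taylor coefficients of $\hat k$ are nonnegative, and the one of even order $j\ge2$ is at least $j^{-5/2}/C$. The same holds for $\hat k^{\circ d}$, at the cost of a factor $2^{d-1}$. Taking the least even $j\ge n\log(2n)$ gives
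$$\lambda_{\min}(\mathsf k)\ge(n\log2n)^{-5/2}/C.$$
Every $f$ bounded by $M$ satisfies $\|f\|_{\mathsf k}^2\le M^2|\mathcal X|/\lambda_{\min}(\mathsf k)$. Assumption 2 therefore holds with
$$\varepsilon_{\rm app}=0,\qquad R^2=C|\mathcal X|(n\log2n)^{5/2}.$$
We may also take $D=|\mathcal X|\le2|\mathcal A|(|\mathcal A||\mathcal O|)^\ell$.

Choose the least $\ell$ with $(1-\rho)^\ell\le\epsilon/L^2$. Then $R^2D=\widetilde O(\epsilon^{-2\varkappa})$. Corollary 1 gives $\mathrm{Reg}_N/N\le C\epsilon$ with $N=\widetilde O(\epsilon^{-3-2\varkappa})$, which is the claim. ∎
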